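\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\C}{\mathcal C}
\newcommand{\Prob}{\mathcal P}
\newcommand{\diam}{\mathrm{diam}}

\begin{document}

\title{Resampled Wasserstein Barycenters:\\ A Short Proof of the Statistical Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heinemann, Munk and Zemel showed that replacing finitely supported measures by samples of size $S$ causes an expected error of order $S^{-1/2}$, both in the Fr\'echet functional and in the Wasserstein barycenters themselves. We give a short proof of these two bounds with their explicit constants. It uses one telescoping sum, linear programming duality and one convex combination of vertices. In Euclidean space the original statements are recovered unchanged. In a general geodesic space the diameter in the constants has to take the centroids into account, and a three-point example shows that both bounds are false without this correction.
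\end{abstract}

\section{Introduction}
The Wasserstein barycenter of Agueh and Carlier \cite{AC} is an average of probability measures that respects the geometry of the underlying space. For finitely supported measures it solves a linear program (Anderes et al.\ \cite{ABM}), which is usually too large to handle. Following the subsampling scheme of Sommerfeld et al.\ \cite{SSZM} for optimal transport (OT), Heinemann, Munk and Zemel \cite{HMZ} proposed to compute the barycenter of empirical measures instead. Their main results \cite[Theorems 3.1 and 3.2]{HMZ} bound the resulting error. The purpose of this note is to prove those results by a simpler argument.

\subsection{The Barycenter Problem}\label{sec:setting}
Let $\X$ be a finite subset of a metric space $(\Y,d)$, and write $\Prob(A)$ for the probability measures on $A$. Fix $p\ge1$ and $\mu_1,\dots,\mu_N\in\Prob(\X)$, with supports $\X_1,\dots,\X_N$. The \textbf{Fr\'echet functional} is
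\[
F(\mu)=\frac1N\sum_{i=1}^N W_p^p(\mu_i,\mu),
\]
where $W_p^p$ is the least expected value of $d^p$ over all couplings. A \textbf{centroid} of $(x_1,\dots,x_N)\in\X_1\times\dots\times\X_N$ is a minimiser of $y\mapsto\sum_i d(x_i,y)^p$ on $\Y$. As in \cite{HMZ}, we minimise $F$ over $\Prob(\C)$, where the \textbf{centroid set} $\C$ is a finite set of centroids, at least one for each tuple. This does not change the minimal value. When centroids are unique it does not change the minimisers either (Le Gouic and Loubes \cite{LL}; see Appendix~\ref{sec:app}). The proofs in Section~\ref{sec:bary} work for any nonempty finite $\C\subseteq\Y$. We put
\[
\Delta=\diam(\X\cup\C).
\]

The associated linear program has variables $\pi=(\pi^{(1)},\dots,\pi^{(N)},a)$, with $\pi^{(i)}\in[0,\infty)^{\C\times\X_i}$ and $a\in\R^{\C}$, and reads
\begin{equation}\label{eq:LP}
\begin{aligned}
\text{minimise}\quad & c^T\pi=\frac1N\sum_{i=1}^N\sum_{y\in\C}\sum_{x\in\X_i}d(x,y)^p\,\pi^{(i)}(y,x)\\
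\text{subject to}\quad & \sum_{x\in\X_i}\pi^{(i)}(y,x)=a(y),\qquad \sum_{y\in\C}\pi^{(i)}(y,x)=\mu_i(x)\qquad\text{for all }i,y,x.
\end{aligned}
\end{equation}
Its feasible set $P$ is bounded, and is therefore the convex hull of its finite vertex set $V$. Let $f^*$ be the optimal value, $\mathcal M$ the convex compact set of solutions, and $V^*=V\cap\mathcal M$. For $\mu\in\Prob(\C)$, the value $F(\mu)$ is the least cost of a point of $P$ with $a=\mu$. Hence $f^*=\min F$, and the last components of the points of $\mathcal M$ form the set $\mathbf B^*$ of \textbf{barycenters}.

\subsection{Earlier Work}
The proof in \cite{HMZ} has three parts. The sampling error of one measure is bounded by refining an argument of \cite{SSZM}, which approximates $\X$ by a tree and uses the formula for OT on trees. A Lipschitz estimate quoted from Sommerfeld and Munk \cite{SM} transfers this bound to $F$. The longest part \cite[Lemmas 3.7 and 3.8]{HMZ} shows that $F$ grows linearly away from $\mathbf B^*$. There the $\ell_1$-distance to a polyhedron is first shown to be piecewise affine along lines. The ratio of excess cost to distance from $\mathcal M$ is then followed from face to face down to a vertex, with a case analysis of its one-sided derivatives.

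We know of no other proof of these bounds. Hundrieser et al.\ \cite{HHKSM} give analogues for unbalanced barycenters, with a constant of the same form. Portales et al.\ \cite{PPC} bound the error in the objective value for barycenters with a limited number of atoms, using duality and empirical process theory. Their constants are different, and their bound does not concern the distance between barycenters.

\subsection{Our Approach}
The main simplification is that the ratio above need not be studied at all. Distance to $\mathcal M$ is convex and the cost is linear, so an upper bound on the former by the latter only has to be checked at the vertices. There it holds by the definition of the constant. For the other two parts we work with Lipschitz functions throughout, which removes the need for OT on trees and for the quoted estimate.

\bigskip
\noindent\textbf{Sources of the Ideas.} Each tool is classical. Linear growth of a linear program away from its solutions goes back to Mangasarian and Meyer \cite{MM}; see also Burke and Ferris \cite{BF}. Decomposition into vertices is used for closely related estimates by Weed \cite[Theorem 1 and Corollary 1]{Weed}, Gonz\'alez-Sanz and Nutz \cite[Theorem 2.5]{GN}, and Dentes and Lu \cite{DL}. Weed's argument compares the smallest cost gap with the size of the whole polytope. Treating each vertex separately gives exactly the constant of \cite{HMZ}. Multiscale bounds for empirical measures go back to Dudley \cite{Dud} (see also Boissard and Le Gouic \cite{BL}), and we use the same nets as \cite{SSZM}. That dual potentials inherit the Lipschitz constant of the cost is standard (Santambrogio \cite[Section 1.2]{San}). Our contribution is the resulting proof, together with the following correction.

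\bigskip
\noindent\textbf{The Diameter.} The theorems in \cite{HMZ} are stated for geodesic $\Y$, with $\diam(\X)$ where we write $\Delta$. In Euclidean space $\Delta=\diam(\X)$ (Lemma~\ref{lem:centroid}), so the statements coincide. In general, the proof in \cite{HMZ} tacitly bounds distances within $\X\cup\C$ by $\diam(\X)$. Whenever this is legitimate, the statements again coincide. Otherwise the printed bounds can fail, as Section~\ref{sec:example} shows. Apart from this change, the hypotheses and constants below are those of \cite{HMZ}.

\subsection{Outline}
Section~\ref{sec:one} treats a single empirical measure, and Section~\ref{sec:bary} deduces both barycenter bounds. These two sections contain the entire proof. Section~\ref{sec:example} gives the counterexample and Section~\ref{sec:end} concludes. Elementary facts on centroids are collected in the Appendix.

\section{Empirical Optimal Transport}\label{sec:one}
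Write $\langle f,\mu\rangle=\sum_x f(x)\mu(x)$. The only result on OT that we need is Kantorovich duality on finite sets (Villani \cite[Chapter 5]{Vil}), which is a case of linear programming duality. For $\mu,\mu'\in\Prob(\X)$ and $\nu\in\Prob(\C)$ it states that
\begin{align}
W_1(\mu,\mu')&=\max\{\langle f,\mu-\mu'\rangle : f\colon\X\to\R\text{ is $1$-Lipschitz}\},\label{eq:KR}\\
W_p^p(\mu,\nu)&=\max_{g\colon\C\to\R}\ \langle\tilde g,\mu\rangle+\langle g,\nu\rangle,
\qquad \tilde g(x)=\min_{y\in\C}\{d(x,y)^p-g(y)\}.\label{eq:dual}
\end{align}
For $A\subseteq\X$, let $\mathcal N(A,r)$ be the least number of closed balls of radius $r$, with centres in $A$, that cover $A$. Define
\begin{equation}\label{eq:E}
\mathcal E(A)=\inf_{q>1,\ L\in\mathbb N_0}\Big[q^{-L}\sqrt{|A|}+\sum_{l=1}^{L}q^{1-l}\sqrt{\mathcal N(A,q^{-l}\diam(A))}\Big].
\end{equation}
This is the constant $\mathcal E(A,1)$ of \cite{HMZ}, in its sharper form without the factor $q/(q-1)$. The next result is the case $p=1$ of \cite[Theorem 2.1]{HMZ}, the only case needed for barycenters of any order $p$.

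\begin{theorem}\label{thm:one}
If $\mu\in\Prob(\X)$ has support $A$ and $\mu^S$ is the empirical measure of $S$ independent draws from $\mu$, then
\[
\E\,W_1(\mu^S,\mu)\le \diam(A)\,\mathcal E(A)\,S^{-1/2}.
\]
\end{theorem}
\begin{proof}
Fix $q$ and $L$, and put $\delta=\diam(A)$ and $\sigma=\mu^S-\mu$. For $0\le l\le L$ choose $Q_l\subseteq A$ with $|Q_l|=\mathcal N(A,q^{-l}\delta)$ and a map $r_l\colon A\to Q_l$ that moves each point by at most $q^{-l}\delta$. Set $Q_{L+1}=A$, and define $T_l\colon A\to Q_l$ by $T_{L+1}=\mathrm{id}$ and $T_l=r_l\circ T_{l+1}$. For a $1$-Lipschitz $f$ we have, on $A$,
\[
f=f\circ T_0+\sum_{l=1}^{L+1}(f\circ T_l-f\circ T_{l-1}).
\]
The first term is constant because $|Q_0|=1$, so its integral against $\sigma$ vanishes. On the fibre $T_l^{-1}(z)$, the $l$-th summand equals $f(z)-f(r_{l-1}(z))$, which is at most $q^{1-l}\delta$ in absolute value. Thus \eqref{eq:KR} gives
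\[
W_1(\mu^S,\mu)\le\delta\sum_{l=1}^{L+1}q^{1-l}\sum_{z\in Q_l}|\sigma(T_l^{-1}(z))|.
\]
For any set $B$, the variable $\sigma(B)$ is centred with variance at most $\mu(B)/S$, so $\E|\sigma(B)|\le\sqrt{\mu(B)/S}$. The fibres of $T_l$ partition $A$, so by Cauchy--Schwarz the inner sum has expectation at most $\sqrt{|Q_l|/S}$. Now take the infimum over $q$ and $L$.
\end{proof}

\section{Empirical Barycenters}\label{sec:bary}
Let $\mu_i^{S_i}$ be the empirical measure of $S_i$ independent draws from $\mu_i$. Let $\widehat F$ be the Fr\'echet functional of $\mu_1^{S_1},\dots,\mu_N^{S_N}$, and $\mathbf B_S^*$ its set of minimisers in $\Prob(\C)$. The sample has finitely many possible outcomes, so measurability is not an issue. We begin with the objective value.

\begin{theorem}[{cf.\ \cite[Theorem 3.1]{HMZ}}]\label{thm:value}
For every $\mu^*\in\mathbf B^*$,
\[
\E\Big[\sup_{\widehat\mu\in\mathbf B_S^*}|F(\widehat\mu)-F(\mu^*)|\Big]\le\frac{2p\,\Delta^p}{N}\sum_{i=1}^N\frac{\mathcal E(\X_i)}{\sqrt{S_i}}.
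\]
\end{theorem}
\begin{proof}
For $y\in\C$, the function $d(\cdot,y)$ is $1$-Lipschitz on $\X$ with values in $[0,\Delta]$, so $d(\cdot,y)^p$ is $p\Delta^{p-1}$-Lipschitz. Each $\tilde g$ in \eqref{eq:dual} is a minimum of such functions shifted by constants, and has the same Lipschitz bound. Let $\mu,\mu'\in\Prob(\X)$ and $\nu\in\Prob(\C)$. Taking $g$ optimal for $(\mu,\nu)$ and using it as a candidate for $(\mu',\nu)$, we get
\[
W_p^p(\mu,\nu)-W_p^p(\mu',\nu)\le\langle\tilde g,\mu-\mu'\rangle\le p\Delta^{p-1}W_1(\mu,\mu').
\]
The roles of $\mu$ and $\mu'$ can be exchanged. Hence, for every outcome of the sample,
\[
\sup_{\nu\in\Prob(\C)}|F(\nu)-\widehat F(\nu)|\le\varepsilon:=\frac{p\Delta^{p-1}}N\sum_{i=1}^N W_1(\mu_i^{S_i},\mu_i).
\]
Every $\widehat\mu\in\mathbf B_S^*$ therefore satisfies
\[
F(\mu^*)\le F(\widehat\mu)\le\widehat F(\widehat\mu)+\varepsilon\le\widehat F(\mu^*)+\varepsilon\le F(\mu^*)+2\varepsilon.
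\]
Theorem~\ref{thm:one} and $\diam(\X_i)\le\Delta$ give the required bound on $2\,\E\varepsilon$.
\end{proof}

We turn to the barycenters themselves. With $d_1(v,\mathcal M)=\min_{w\in\mathcal M}\|v-w\|_1$, define
\begin{equation}\label{eq:CP}
\kappa=\min_{v\in V\setminus V^*}\frac{c^Tv-f^*}{d_1(v,\mathcal M)},\qquad C_P=(N+1)\,\Delta^{-p}\,\kappa .
\end{equation}
Both are positive, since $\kappa$ is a minimum of finitely many positive numbers. If $V=V^*$, every measure on $\C$ is a barycenter and there is nothing to estimate, so we exclude this case. Then $|\C|\ge2$ and $\Delta>0$.

\begin{theorem}[{cf.\ \cite[Theorem 3.2]{HMZ}}]\label{thm:main}
Let $S_1=\dots=S_N=S$ and $\bar{\mathcal E}=\frac1N\sum_{i=1}^N\mathcal E(\X_i)$. Then
\[
\E\Big[\sup_{\widehat\mu\in\mathbf B_S^*}\ \inf_{\mu^*\in\mathbf B^*}W_p^p(\mu^*,\widehat\mu)\Big]\le\frac{p\,\bar{\mathcal E}\,\Delta^p}{C_P}\,S^{-1/2}.
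\]
\end{theorem}

The link between the two theorems is the following growth inequality, which is \cite[Lemma 3.8]{HMZ}.

\begin{lemma}\label{lem:growth}
For every $\mu\in\Prob(\C)$ there is $\mu^*\in\mathbf B^*$ with $2C_PW_p^p(\mu^*,\mu)\le F(\mu)-f^*$.
\end{lemma}
\begin{proof}
Take $\pi\in P$ with last component $\mu$ and $c^T\pi=F(\mu)$, and write it as a convex combination $\pi=\sum_{v\in V}\lambda_vv$. For each vertex $v$ let $w_v$ be an $\ell_1$-nearest point of $\mathcal M$. Then $\kappa\|v-w_v\|_1\le c^Tv-f^*$: for $v\notin V^*$ this is \eqref{eq:CP}, and for $v\in V^*$ both sides vanish. The point $\pi^*=\sum_v\lambda_vw_v$ lies in $\mathcal M$ by convexity, and
\begin{equation}\label{eq:key}
\kappa\|\pi-\pi^*\|_1\le\sum_{v\in V}\lambda_v\,\kappa\|v-w_v\|_1\le\sum_{v\in V}\lambda_v(c^Tv-f^*)=F(\mu)-f^*.
\end{equation}
Let $\mu^*\in\mathbf B^*$ be the last component of $\pi^*$. Each of the first $N$ blocks of $\pi-\pi^*$ has marginal $\mu-\mu^*$ on $\C$, and the last block equals $\mu-\mu^*$. Hence
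\[
\|\pi-\pi^*\|_1\ge(N+1)\|\mu-\mu^*\|_1 .
\]
A coupling that leaves the common mass $\min(\mu,\mu^*)$ in place moves mass $\frac12\|\mu-\mu^*\|_1$ over distances at most $\Delta$. Thus $2W_p^p(\mu^*,\mu)\le\Delta^p\|\mu-\mu^*\|_1$, and
\[
2C_PW_p^p(\mu^*,\mu)\le(N+1)\kappa\|\mu-\mu^*\|_1\le\kappa\|\pi-\pi^*\|_1\le F(\mu)-f^*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:growth}, the quantity inside the expectation is at most $\sup_{\widehat\mu\in\mathbf B_S^*}(F(\widehat\mu)-f^*)/(2C_P)$. By Theorem~\ref{thm:value}, the numerator has expectation at most $2p\Delta^p\bar{\mathcal E}S^{-1/2}$.
\end{proof}

\begin{remark}
Two variants noted in \cite{HMZ} follow as well. The last display in the proof of Lemma~\ref{lem:growth} shows that Theorem~\ref{thm:main} holds with the larger quantity $\frac12\Delta^p\|\mu^*-\widehat\mu\|_1$ in place of $W_p^p(\mu^*,\widehat\mu)$. Both theorems also hold for the linear average of empirical barycenters from $R$ repetitions, because $F$ is convex and Lemma~\ref{lem:growth} applies to every measure on $\C$.
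\end{remark}

\begin{remark}\label{rem:best}
The same argument identifies the best constant in Lemma~\ref{lem:growth}. The function $G(\mu)=\min_{\mu^*\in\mathbf B^*}W_p^p(\mu^*,\mu)$ is convex, since $W_p^p$ is jointly convex and $\mathbf B^*$ is convex. Let $a_v$ be the last component of the vertex $v$. For $C>0$, the inequality $2CG\le F-f^*$ holds on $\Prob(\C)$ if and only if $2CG(a_v)\le c^Tv-f^*$ for all $v\in V$. Sufficiency follows by averaging as in \eqref{eq:key}, and necessity from $F(a_v)\le c^Tv$. The largest such $C$ is at least $C_P$ and may replace it in Theorem~\ref{thm:main}.
\end{remark}

\section{An Example on the Circle}\label{sec:example}
We show that both theorems become false in a geodesic space if $\Delta$ is replaced throughout by $\diam(\X)$. Let $\Y=\R/3\mathbb Z$ with the arc-length metric and $\X=\{0,1,-1\}$, so that $\diam(\X)=1$. Take $N=2$, $p>1$ and
\[
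\mu_1=\delta_0,\qquad \mu_2=\tfrac12(\delta_1+\delta_{-1}).
\]
The unique centroid of $(0,\pm1)$ is the midpoint $\pm\frac12$. Thus $\C=\{\frac12,-\frac12\}$, with $d(\frac12,-\frac12)=1$ and $d(\pm\frac12,\mp1)=\frac32=\Delta$. Put $\gamma=(3/2)^p-(1/2)^p$.

The points of $P$ are parametrised affinely by $s=\pi^{(2)}(-\frac12,1)$ and $t=\pi^{(2)}(\frac12,-1)$, with $(s,t)\in[0,\frac12]^2$. We have
\[
a(\tfrac12)=\tfrac12-s+t,\qquad c^T\pi=2^{-p}+\tfrac{\gamma}{2}(s+t).
\]
The only solution is $s=t=0$, so the barycenter $\mu^*$ is uniform on $\C$. Moreover $d_1(\pi,\mathcal M)=2(s+t)+4|s-t|$, and inspecting the three other vertices gives $\kappa=\gamma/12$.

The unique empirical barycenter $\widehat\mu$ gives mass $\mu_2^S(\pm1)$ to $\pm\frac12$, since only this choice lets all mass travel the least possible distance $\frac12$. With $Z=\mu_2^S(1)-\frac12$, it follows that
\[
F(\widehat\mu)-F(\mu^*)=\tfrac{\gamma}{2}|Z|,\qquad W_p^p(\mu^*,\widehat\mu)=|Z|.
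\]
Here $Z$ is an average of $S$ independent symmetric variables with values $\pm\frac12$, so $\E Z^2=1/(4S)$ and $\E Z^4\le3(\E Z^2)^2$. H\"older's inequality gives
\[
\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge(12S)^{-1/2}.
\]
In particular the rate $S^{-1/2}$ cannot be improved, as already observed in \cite{HMZ}.

Choosing $L=0$ in \eqref{eq:E} shows that $\bar{\mathcal E}\le\sqrt2$. With $\diam(\X)=1$ in place of $\Delta$, we would have $C_P=3\kappa=\gamma/4$. Either of Theorems~\ref{thm:value} and~\ref{thm:main} would then imply
\[
\gamma\,\E|Z|\le4\sqrt2\,p\,S^{-1/2},\qquad\text{and hence}\qquad\gamma\le20p.
\]
For $p=20$ we have $\gamma>3000$, so both bounds would fail for every $S$.

\section{Conclusion and Outlook}\label{sec:end}
The guarantees of \cite{HMZ} come down to two deterministic inequalities: the Fr\'echet functional is Lipschitz in the data measures, and it grows linearly away from its minimisers. The first follows from duality and the second from convexity. Randomness enters only through the variance of a binomial variable. The argument does not make $C_P$ easier to evaluate, and useful lower bounds for it on grids, asked for in \cite{HMZ}, are not addressed here. By Remark~\ref{rem:best}, it would suffice to bound the possibly larger constant described there.

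\appendix
\section{Auxiliary Facts on Centroids}\label{sec:app}
The following standard facts serve only to match our setting with that of \cite{HMZ}.

\begin{lemma}\label{lem:centroid}
Let $\Y$ be complete and separable, and let $\C$ be a centroid set.
\begin{enumerate}
\item[(i)] The minima of $F$ over $\Prob(\Y)$ and $\Prob(\C)$ agree. If centroids are unique, as in Euclidean space with $p>1$, every minimiser over $\Prob(\Y)$ lies in $\Prob(\C)$. The same holds for $\widehat F$.
\item[(ii)] We always have $\Delta\le3\,\diam(\X)$. If $\Y$ is a Euclidean or Hilbert space, then $\Delta=\diam(\X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $F(\nu)<\infty$. Gluing optimal couplings along $\nu$ gives random variables $Y\sim\nu$ and $X_i\sim\mu_i$ with $F(\nu)=\frac1N\sum_i\E\,d(X_i,Y)^p$. Replace $Y$ by a centroid $Y'\in\C$ of $(X_1,\dots,X_N)$. The sum does not increase, and it strictly decreases unless $Y$ is almost surely a centroid of this tuple. The new value is at least $F$ evaluated at the law of $Y'$. The argument applies to $\widehat F$ because $\mu_i^{S_i}$ is supported in $\X_i$.

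(ii) A centroid $y$ of $(x_1,\dots,x_N)$ satisfies $\sum_id(x_i,y)^p\le\sum_id(x_i,x_1)^p\le N\diam(\X)^p$. It is therefore within $\diam(\X)$ of some $x_i$, which gives the first claim. In a Hilbert space, projecting a point outside the convex hull of $\X$ onto that hull strictly decreases its distance to every point of $\X$. So $\C$ lies in the hull, whose diameter is $\diam(\X)$.
\end{proof}

\end{document}
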